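\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hth}{\hat\theta}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\title{Resonance and disturbance margins in funnel control\\
with input filter and reference correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent funnel controller for the density of a tokamak plasma avoids
output derivatives by an input filter and handles saturation by
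correcting the reference. Its funnel, of width $\psi$, confines only the
corrected error. We ask whether a narrow funnel makes the true error
small, and find that this depends on the width $\hth$ of the filter
funnel. We consider constant widths and plants of relative degree two
with positive gain which start on the reference. For
$\hth^2\ll\psi\to0$ the undisturbed loop converges, on finite horizons,
to the saturated exact feedback linearisation. In the same range, the
disturbance margin of an equilibrium with exponentially stable zero
dynamics has the exact order $\min\{1,(\psi/\hth)^{1/2}\}$, provided the
input limits are asymmetric and the correction gain differs from the
input gain. The cause is a resonance which makes the actuator deliver,
on average, the midpoint of its range. For the ITER burn model with
sufficiently narrow funnels, and under a hypothesis on the heating loop,
arbitrarily small perturbations thus drive the density across the
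Greenwald limit while the corrected error stays in its funnel.
\end{abstract}

%=====================================================================
\section{Introduction}
%=====================================================================

The usual way to obtain a smaller error from a funnel controller
\cite{IlcRyaSan02} is to prescribe a narrower funnel. If the controller
may move the reference when the input saturates, it is no longer clear
that this works. We settle the matter for the density controller of
Berger \cite{Ber26}.

\subsection{Plant}

In the zero-dimensional model of a burning plasma, the electron density
has relative degree two with respect to the fuelling rate, with a
positive, state-dependent gain \cite{Ber26}. The density must stay below
the Greenwald limit, which lies about $18\%$ above the ITER operating
point. In the benchmark of \cite{Ber26} the fuelling rate ranges from
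zero to three times its nominal value. The midpoint of the actuator
range is thus not the input which holds the operating point.

\subsection{Control objectives}

The controller of \cite{Ber26} contains two funnels. One, of width
$\psi$, confines the distance between the output and the corrected
reference. The other, of width $\hth$, confines the error of the input
filter. The main theorem of \cite{Ber26} keeps both funnels invariant
if the corrections stay within given bounds, and it requires no relation
between $\psi$ and $\hth$. An operational limit, however, concerns the
\emph{true} error, measured from the uncorrected reference. Our question
is:
\begin{quote}
\emph{What happens to the true error as the funnels are narrowed, and
how large a disturbance does the loop then tolerate?}
\end{quote}

\subsection{Related work}

The input filter is due to Dennst\"adt, Schaa and Berger
\cite{DenSchBer25} and was extended to higher relative degree in
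\cite{SchBer26}. Both works treat unconstrained inputs, for which the
true error stays in the funnel whatever $\hth$ is. The simulations in
\cite{DenSchBer25} already show input peaks for large $\hth$. The
reference correction is due to Fotiadis and Rovithakis \cite{FotRov24},
who use measured states and give a sufficient condition for boundedness.
The two devices are combined in \cite{Ber26}; the a priori conditions
derived there fail on its benchmark, as that paper reports. Other
approaches to saturation impose a feasibility condition
\cite{HopIlcRya10,HacEtal13} or widen the funnel \cite{Ber24,TraBec26}.

Two ideas from outside funnel control are close to ours. First,
Freidovich and Khalil \cite{FreKha08} recover the performance of
feedback linearisation with an extended high-gain observer. Their
saturation protects against peaking and is inactive along the recovered
trajectory, whereas ours is part of the limit law. Second, dither changes
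the average characteristic of a nonlinearity \cite{ZamShn76}, and Eun and
Hamby \cite{EunHam14} showed that measurement noise can in this way cause
a loss of tracking in anti-windup loops. In our setting the measurement
is exact, and the dither is an oscillation of the loop itself, sustained
by a small disturbance of the plant. To our knowledge, neither the
narrow-funnel limit nor a two-sided estimate of the disturbance margin
has been obtained for the controller of \cite{Ber26}.

\subsection{Contributions}

All results concern constant widths, a plant which starts on the
reference, and a controller which starts at rest.

\begin{enumerate}
\item[(I)] For $\hth^2\ll\psi\to0$ and on finite horizons, the
  undisturbed loop follows the saturated exact feedback linearisation up
  to $O(\psi^{1/4})$, saturated phases included
  (Theorem~\ref{thm:limit}).
\item[(II)] Consider an equilibrium with asymmetric input limits and a
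  correction gain different from the input gain. If $\hth$ and
  $\psi/\hth$ are small, a disturbance of size
  $O((\psi/\hth)^{1/2}+\hth)$ makes the plant behave, over a fixed time,
  as if the actuator were stuck at its midpoint
  (Theorem~\ref{thm:loss}).
\item[(III)] If the zero dynamics is in addition exponentially stable,
  the disturbance margin has the exact order
  $\min\{1,(\psi/\hth)^{1/2}\}$ for $\hth^2\ll\psi\ll1$. When both widths
  tend to zero in any manner, the margin stays away from zero if and only
  if $\hth/\psi$ stays bounded (Theorem~\ref{thm:main}).
\item[(IV)] For the ITER model with the gains and fuelling limits of
  \cite{Ber26} and $\hth^2\ll\psi\ll\hth$, a perturbation of size
  $O((\psi/\hth)^{1/2})$ violates the Greenwald limit within
  $20\,\mathrm s$, provided the heating loop holds the energy within
  $2.5\%$ along one specified trajectory (Corollary~\ref{cor:iter}).
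\end{enumerate}

\subsection{Nomenclature}

We write $s_\pm:=\max\{\pm s,0\}$, and $|J|$ for the length of an
interval $J$. Differential relations hold almost everywhere. The positive
constants $c,C$, and those implied by $O(\cdot)$, may change from line to
line. They depend on the plant, the fixed controller gains, the input
limits and the data fixed in the respective statement, but never on
$\psi$, $\hth$ or the disturbance. A threshold $\varepsilon\in(0,1)$ may
be reduced finitely many times in a proof.

%=====================================================================
\section{System class and structural analysis}
%=====================================================================

\subsection{System class}

Let $y$ denote the true tracking error. We consider
\begin{equation}\label{eq:plant}
\ddot y=f(x)+g(x)u+d(t),\qquad \dot\eta=q(x),\qquad
x=(y,\dot y,\eta)\in\cO,\qquad x(0)=(0,0,\eta^0),
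\end{equation}
where $\cO\subseteq\R^{2+n}$ is open, $f,g,q$ are locally Lipschitz,
$g>0$ and $d\in L^\infty(\R_{\ge0};\R)$. The internal state $\eta$ may
contain other control loops. In Theorem~\ref{thm:limit} it may also
contain time, so that smooth moving references and Lipschitz loads of any
size are covered.

The input is confined to $[\underline u,\overline u]$, where
$\underline u<0<\overline u$. We denote the projection onto this interval
by $\sat$, and its midpoint by $u_m:=(\underline u+\overline u)/2$.

\subsection{The controller}

With constant widths $\psi,\hth>0$, the density controller of
\cite{Ber26} reads
\begin{equation}\label{eq:ctrl}
\begin{aligned}
e&=y+I_1, & a&=\frac{e}{1-e^2/\psi^2}, & \theta&=\xi+a,\\
v&=-\frac{\theta}{\hth^2-\theta^2}, & u&=\sat(v), &
\dot\xi&=-\kappa\xi+v,\\
\dot I_1&=-\kappa_1I_1+I_3,\quad & \dot I_3&=-\kappa I_3+\nu(v-u),\quad &
\xi(0)&=I_1(0)=I_3(0)=0 .
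\end{aligned}
\end{equation}
The gains $\kappa_1,\kappa,\nu>0$, called $\kappa_1,\kappa_3,\nu_1$ in
\cite{Ber26}, are fixed. Solutions are understood in the sense of
Carath\'eodory, on the domain $x\in\cO$, $|e|<\psi$, $|\theta|<\hth$.
Thus existence of a solution includes invariance of both funnels. For
each $d$ the maximal solution is unique.

Put
\[
F(x):=f(x)+(\kappa_1+\kappa)\dot y+\kappa_1\kappa y,\qquad
G(v):=g(x)\sat(v)+\nu\big(v-\sat(v)\big),
\]
where the dependence of $G$ on $x$ is suppressed. Eliminating $I_1$ and
$I_3$ gives
\begin{equation}\label{eq:e}
\ddot e+(\kappa_1+\kappa)\dot e+\kappa_1\kappa e=F(x)+G(v)+d .
\end{equation}
The map $G$ is an increasing bijection of $\R$. We call the solution
$v_*(x)$ of $G(v_*)=-F(x)$ the \emph{ideal demand}. Explicitly,
\begin{equation}\label{eq:ideal}
u_*(x):=\sat(v_*(x))=\sat\Big(-\frac{F(x)}{g(x)}\Big),\qquad
v_*=u_*-\frac{F+gu_*}{\nu}.
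\end{equation}
Both functions are locally Lipschitz. The law $u_*$ is the feedback
linearisation with poles $-\kappa_1,-\kappa$, clipped to the admissible
range.

\subsection{The fast subsystem}

With $\varpi:=e^2/\psi^2\in[0,1)$, let
\[
K:=\frac{\mathrm da}{\mathrm de}=\frac{1+\varpi}{(1-\varpi)^2},\qquad
r:=\frac aK=e\,\frac{1-\varpi}{1+\varpi},\qquad
r_e:=\frac{\mathrm dr}{\mathrm de}
=\frac{1-4\varpi-\varpi^2}{(1+\varpi)^2}.
\]
Then $|r|\le\psi$ and $|r_e|\le1$. Moreover
$\dot K/K=(1-r_e)\dot a/a$ for $a\ne0$. Hence
\begin{equation}\label{eq:K}
1+\frac{2a^2}{\psi^2}\le K\le1+\frac{3a^2}{\psi^2},\qquad
\frac{|\dot K|}{K}\le2\,\frac{|\dot a|}{|a|}\quad(a\ne0).
\end{equation}
We shall work in the variables
\[
\begin{gathered}
\sigma:=-(\dot e+\kappa r),\qquad z:=K\sigma=-(\dot a+\kappa a),\qquad
w:=-\theta/\hth^2,\\
\lambda:=K\hth^2,\qquad \Xi:=\xi-(\dot e+\kappa_1e)/\nu .
\end{gathered}
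\]

\begin{proposition}\label{prop:struct}
Along every solution,
\begin{align}
\hth^2\dot w&=z-v-\kappa\hth^2w, & v&=w/(1-\hth^2w^2),\label{eq:w}\\
\dot\sigma&=G(v_*)-G(v)-m\sigma-\tilde d, & |\tilde d-d|&\le C\psi,
\label{eq:sigma}\\
\dot\Xi&=-\kappa\Xi+u-(F+gu+d)/\nu, &
|a+\Xi|&\le|\theta|+C(|\sigma|+\psi),\label{eq:Xi}
\end{align}
with $m(t)\in[\kappa_1,\kappa_1+2\kappa]$. A solution on a bounded
interval can be continued if $x$ stays in a compact subset of $\cO$ and
$a$ is bounded.
\end{proposition}

\begin{proof}
Equation \eqref{eq:w} restates $\dot\theta=-\kappa\theta+v-z$. Equation
\eqref{eq:sigma} follows from \eqref{eq:e} with
$m:=\kappa_1+\kappa(1-r_e)$ and $\tilde d:=d-\kappa_1\kappa e+m\kappa r$.
Equation \eqref{eq:Xi} follows from \eqref{eq:e} and $\xi=\theta-a$.

For the last claim, $e$ stays away from $\pm\psi$, and $I_1=e-y$ and
$\xi=\theta-a$ are bounded. As observed in \cite{Ber26},
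$\xi_s:=\xi-I_3/\nu$ satisfies $\dot\xi_s=-\kappa\xi_s+u$. Hence $I_3$,
$\dot e$ and $z$ are bounded. By \eqref{eq:w}, $|v|$ decreases whenever
$|v|>|z|$. So $v$ is bounded and $\theta$ stays away from $\pm\hth$.
\end{proof}

\begin{remark}\label{rem:heur}
The following heuristic explains the results and is not used in the
proofs. Equations \eqref{eq:w}, \eqref{eq:sigma} form an oscillator whose
damping ratio is of order $\lambda^{-1/2}$, that is, of order
$\psi/(|a|\hth)$ for $|a|\gg\psi$. A disturbance of size $\delta$ can
bias the loop to $|a|\sim\delta$, and can then excite an oscillation of
$v$ of amplitude $\delta\lambda^{1/2}\sim\delta^2\hth/\psi$. This reaches
the input limits when $\delta\sim(\psi/\hth)^{1/2}$.
\end{remark}

For a compact set $\cK\subset\cO$, let $g_-$ and $g_+$ be the minimum and
maximum of $g(\cK)\cup\{\nu\}$. The slopes of $G$ then lie in
$[g_-,g_+]$. Since $u$ is bounded, $x$, $F(x)$, $g(x)$ and $v_*(x)$ are
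Lipschitz in $t$, uniformly in $\psi$ and $\hth$, as long as $x\in\cK$
and $|d|\le C$. Put
\[
N(s):=G(v_*+s)-G(v_*),\qquad U(s):=\int_0^sN(s')\dd s' .
\]
These functions depend on $t$ through $x$, and
\begin{equation}\label{eq:N}
g_-s^2\le sN(s)\le g_+s^2,\qquad
\tfrac12g_-s^2\le U(s)\le sN(s),\qquad |\partial_tU(s)|\le C|s| .
\end{equation}
Finally, let $X:=w-v_*$, $Z:=z-v_*$, $Y:=Z-X$ and
\begin{equation}\label{eq:V}
V:=\frac{Y^2+Z^2+4\lambda U(X)}{1+\lambda},\qquad\text{so that}\qquad
cV\le X^2+\frac{Z^2}{1+\lambda}\le CV .
\end{equation}

%=====================================================================
\section{The narrow-funnel limit}
%=====================================================================

The gain $K$ equals $1$ at the centre of the funnel, however narrow the
funnel is. There is thus no uniform separation of time scales, and we
treat small and large $|a|$ by different methods. Throughout,
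$\ell:=\psi^{1/4}$, and we use the parameter range
\begin{equation}\label{eq:range}
\psi\le\varepsilon,\qquad \hth^2\le\varepsilon\psi .
\end{equation}

\subsection{Two preliminary lemmas}

For small $\lambda$ the fast subsystem is compartmental in the
coordinates
\[
\sigma_2:=2g_+\hth^2w,\qquad \sigma_1:=\sigma-\sigma_2 .
\]
Put $W:=|\sigma_1|+|\sigma_2|$, so that $|\sigma|+|\theta|\le CW$.
Further, put $\hat F:=-F-\tilde d$ and
$\lambda_0:=1/(16(\kappa_1+\kappa+g_+))$.

\begin{lemma}[Small $|a|$]\label{lem:inner}
For every compact $\cK\subset\cO$ there is $C_1>0$ with the following
property. Let $\psi\le1$. Suppose that $x\in\cK$, $|d|\le1$ and
$\lambda\le\lambda_0$ on an interval $J$, and that $W\le\sqrt\psi$ at its
left endpoint. Then $W\le C_1\sqrt\psi$ on $J$, and for $s<t$ in $J$,
\begin{equation}\label{eq:inner}
g_-\int_s^tv_\pm\le W(s)+\int_s^t\hat F_\pm,\qquad
\int_s^t(|v|+|z|)\le C_1\big(\sqrt\psi+t-s\big).
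\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1 (one-sided balances).} With
$Q:=2g_+v-G(v)+(\kappa-m-2g_+K)\sigma_2$, equations \eqref{eq:w} and
\eqref{eq:sigma} become
\begin{equation}\label{eq:comp}
\dot\sigma_1=\hat F-(m+2g_+K)\sigma_1+Q,\qquad
\dot\sigma_2=2g_+K\sigma_1-Q-G(v)-m\sigma_2 .
\end{equation}
The variable $\sigma_2$ has the sign of $v$, and
$|\sigma_2|\le2g_+\hth^2|v|$. By the choice of $\lambda_0$, the last term
of $Q$ has modulus at most $g_+|v|/4$. So $Q$ also has the sign of $v$,
and $|Q|\le3g_+|v|$. Consequently
\[
\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}(\sigma_1)_\pm
&\le\hat F_\pm-2g_+K(\sigma_1)_\pm+Q_\pm,\\
\tfrac{\mathrm d}{\mathrm dt}(\sigma_2)_\pm
&\le2g_+K(\sigma_1)_\pm-Q_\pm-g_-v_\pm .
\end{aligned}
\]
Adding gives the first inequality in \eqref{eq:inner}. It also gives
$\dot W\le\Phi$, where $\Phi>0$ is a bound for $|\hat F|$ depending only
on $\cK$.

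\emph{Step 2 (the bound on $W$).} Let
$L:=\max\{8,8\kappa,\sqrt{32\Phi}\}$, and suppose that $W$ reaches
$L\sqrt\psi$ for the first time at $t_1$. By \eqref{eq:w},
\[
\hth^2\tfrac{\mathrm d}{\mathrm dt}|\sigma_2|
\le-|\sigma_2|+2g_+\lambda|\sigma|\le-|\sigma_2|+W/8 ,
\]
so $|\sigma_2|\le L\sqrt\psi/8$ up to $t_1$. Since $\dot W\le\Phi$, the
interval of length $L\sqrt\psi/(2\Phi)$ ending at $t_1$ lies in $J$, and
$W\ge L\sqrt\psi/2$ on it. There
$|\sigma|\ge W-2|\sigma_2|\ge L\sqrt\psi/4$, and hence
$|\dot e|\ge|\sigma|-\kappa\psi\ge L\sqrt\psi/8$. As $\dot e$ is
continuous, $e$ changes by at least $L^2\psi/(16\Phi)\ge2\psi$. This
contradicts $|e|<\psi$.

\emph{Step 3 (the integral bound).} Steps 1 and 2 bound $\int|v|$ as
claimed. The first equation in \eqref{eq:comp} gives
$2g_+\int_s^tK|\sigma_1|\le W(s)+\Phi(t-s)+3g_+\int_s^t|v|$. Finally,
$K|\sigma_2|\le|v|/8$ and $z=K\sigma_1+K\sigma_2$.
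\end{proof}

For bounds $\delta$ on $|d|$ and $B$ on $|a|$ we write
\[
\Delta:=\delta\big(1+B\hth/\psi\big)+\sqrt\psi .
\]

\begin{lemma}[Large $|a|$]\label{lem:outer}
For every compact $\cK\subset\cO$ and $M\ge1$ there are
$c,C,\varepsilon>0$ with the following property. Let $\hth^2\le\psi$,
$B\le M$ and $\Delta\le\varepsilon$. Suppose that $x\in\cK$,
$|d|\le\delta$ and $\sqrt\psi\le|a|\le B$ on $[s,t]$, and that
$V(s)\le M$. Then
\[
V(t)\le\max\big\{C\Delta^2,\,M\mathrm e^{-c(t-s)/\psi}\big\}\le M,\qquad
W(t)\le C\psi .
\]
\end{lemma}

\begin{proof}
We argue as long as $V\le2M$. Then $|w|\le C$, $|v-w|\le C\hth^2$ and
$|z|\le C\sqrt{1+\lambda}$. Put $\Gamma:=K/(1+\lambda)$. By \eqref{eq:K}
and $\dot a=-z-\kappa a$,
\begin{equation}\label{eq:rates}
\frac1\Gamma=\frac1K+\hth^2\le2\psi,\qquad
\sqrt{1+\lambda}\le C\Big(1+\frac{|a|\hth}{\psi}\Big),\qquad
\frac{|\dot K|}{K}\le\frac{C}{\sqrt\psi}.
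\end{equation}
In particular $W\le|z|/K+C\hth^2\le C\psi$. Equations \eqref{eq:w} and
\eqref{eq:sigma} give
\[
\dot X=Y/\hth^2+O(1),\qquad
\dot Z=K\big(\hat d-N(X)\big)+O\big(\sqrt{(1+\lambda)/\psi}\,\big),
\]
where $\hat d:=G(w)-G(v)-\tilde d$. We have $|\hat d|\le\delta+C\psi$, so
$(1+\lambda)\hat d^{\,2}\le C\Delta^2$ by \eqref{eq:rates}.

The principal terms contribute to $\dot V$ exactly
\[
2\Gamma\Big((2Y+X)\hat d-\frac{Y^2}{\lambda}-XN(X)\Big)
\le\Gamma\Big(C(1+\lambda)\hat d^{\,2}-\frac{Y^2}\lambda-g_-X^2\Big)
\le\Gamma\big(C\Delta^2-cV\big).
\]
Regarded as a function of $(X,Z,\lambda,t)$, $V$ satisfies
\[
|\partial_XV|+\sqrt{1+\lambda}\,|\partial_ZV|+|\partial_tV|\le C\sqrt V,
\qquad|\lambda\partial_\lambda V|\le V ,
\]
by \eqref{eq:N} and \eqref{eq:V}. By \eqref{eq:rates}, all remaining
terms therefore contribute at most
$C\sqrt{V/\psi}\le C\Gamma\sqrt{\psi V}$. Young's inequality and
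$\psi\le\Delta^2$ yield $\dot V\le\Gamma(C\Delta^2-cV)$. Since
$\Gamma\ge1/(2\psi)$, this gives the assertion for small $\varepsilon$,
and $V$ never reaches $2M$.
\end{proof}

\subsection{Tracking of the ideal demand}

When $e$ crosses the funnel and meets the opposite boundary layer, the
demand may have a high peak. The next result bounds the accumulated
effect of all such peaks.

\begin{proposition}\label{prop:demand}
For every compact $\cK\subset\cO$ and $M\ge1$ there are $C,\varepsilon>0$
with the following property. Let \eqref{eq:range} hold, and let $B\le M$
and $\Delta\le\varepsilon$. Suppose that $x\in\cK$, $|d|\le\delta$ and
$|a|\le B$ on $[t_0,t_1]$, and that at $t_0$
\[
\text{either}\quad\text{\rm(a)}\ \ a=\theta=\sigma=0,\qquad
\text{or}\quad\text{\rm(b)}\ \ |a|\ge\ell\ \text{ and }\ V\le M .
\]
Then $|\sigma|\le C\sqrt\psi$ on $[t_0,t_1]$, and there is a measurable
set $\cI\subseteq[t_0,t_0+\sqrt\psi)\cup\{t\mid|a(t)|\le C\sqrt\psi\}$
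such that
\begin{enumerate}
\item[(i)] $V\le C\Delta^2$ and $|v-v_*|\le C\Delta$ on
  $[t_0,t_1]\setminus\cI$;
\item[(ii)] $\int_{J\cap\cI}(|v|+|v_*|)\le C(\delta+\ell)(|J|+\ell)$ for
  every interval $J\subseteq[t_0,t_1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\beta:=(2C_1+1)\sqrt\psi$. For small $\varepsilon$ we have
$2\kappa\beta<1$, and \eqref{eq:K} and \eqref{eq:range} give
$\lambda\le\lambda_0$ wherever $|a|\le2\beta$. Call a connected component
of $\{t\mid|a(t)|<2\beta\}$ a \emph{passage} if it contains a point with
$|a|\le\beta$. There are finitely many passages, since $a$ is uniformly
continuous. Let $\cI$ be their union, together with
$[t_0,t_0+\sqrt\psi)$ in case (b).

\emph{Step 1 (leaving a passage).} Suppose that a passage begins with
$W\le\sqrt\psi$, so that Lemma~\ref{lem:inner} applies, and that it ends
at $s_1$ with $|a(s_1)|=2\beta$. On any of its subintervals of length at
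most $\sqrt\psi$, the variation of $a$ is at most
$2C_1\sqrt\psi+2\kappa\beta\sqrt\psi<\beta$. Hence the passage is longer
than $\sqrt\psi$, and $|a|>\beta$ on $[s_1-\sqrt\psi,s_1]$.

By \eqref{eq:inner}, the first half of the latter interval contains a
time at which $|v|+|z|\le3C_1$. At that time $V\le M_1$, with $M_1$
depending only on $\cK$. We apply Lemma~\ref{lem:outer} from then on.
Since $M_1\mathrm e^{-c/(2\sqrt\psi)}\le\psi$ for small $\psi$, it gives
\begin{equation}\label{eq:good}
V\le C\Delta^2,\qquad W\le C\psi
\end{equation}
from $s_1$ until $|a|$ next equals $\beta$. In particular, the next
passage begins with $W\le C\psi\le\sqrt\psi$.

\emph{Step 2 (assertion (i)).} In case (a) the first passage begins at
$t_0$ with $W=0$. In case (b), Lemma~\ref{lem:outer} bounds $v$ as long
as $|a|\ge\beta$. Over a time $\sqrt\psi$, the variables $\xi$ and
$a=\theta-\xi$ then change by $O(\sqrt\psi)$, so $|a|>2\beta$ on
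$[t_0,t_0+\sqrt\psi]$. This interval contributes $O(\ell^2)$ to (ii), and
\eqref{eq:good} holds from its end until $|a|=\beta$.

In both cases, induction shows that $W\le C\sqrt\psi$ throughout, and
that \eqref{eq:good} holds off $\cI$. The constants do not accumulate,
because Step~1 always restarts from $V\le M_1$. Since
$|v-v_*|\le|X|+C\hth^2$ off $\cI$, assertion (i) follows.

\emph{Step 3 (assertion (ii)).} It suffices to prove the bound
$C(\delta+\ell)\ell$ for $|J|\le\ell$. Let $J_1<\dots<J_k$ be the
nonempty intersections of $J$ with passages, and let $J'$ be their union.
By Step~1, $k\le2+\ell/\sqrt\psi$. At all endpoints of the $J_i$, except
possibly the first and the last, $W\le C\psi$. The sum of $W$ over all
endpoints is therefore $O(\ell^2)$.

On $J$, the function $F$ varies by $O(\ell)$. So one of $\hat F_+$ and
$\hat F_-$ is $O(\delta+\ell)$ on all of $J$, and \eqref{eq:inner} gives
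\[
\min\Big\{\int_{J'}v_+,\int_{J'}v_-\Big\}\le C(\delta+\ell)\ell .
\]
Between two passages $a$ does not vanish. Hence it has the same value,
$2\beta$ or $-2\beta$, at the end of $J_i$ and at the beginning of
$J_{i+1}$, and $\int_{J'}\dot a$ telescopes to $O(\ell^2)$. As
$v=\dot\theta-\dot a+\kappa\xi$ and $\xi=O(\ell^2)$ on $J'$, we get
$\int_{J'}v=O(\ell^2)$. Together, these estimates give
$\int_{J'}|v|\le C(\delta+\ell)\ell$.

Integrating \eqref{eq:sigma} over $J'$ now gives
$|\int_{J'}F|\le C(\delta+\ell)\ell$. The same bound holds for
$\int_{J'}|F|$, because $F$ varies by $O(\ell)$. Finally,
$|v_*|\le|F|/g_-$.
\end{proof}

\subsection{The limit law}

\begin{theorem}\label{thm:limit}
Let $x_*$ solve \eqref{eq:plant} on $[0,T]$ with $u=u_*(x)$ and $d=0$.
There are $C,\varepsilon>0$ such that, if \eqref{eq:range} holds and
$\delta:=\|d\|_\infty$ satisfies $\delta(1+\hth/\psi)\le\varepsilon$, then
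the solution of \eqref{eq:plant}, \eqref{eq:ctrl} exists on $[0,T]$ and
\[
\max_{[0,T]}\|x-x_*\|+\int_0^T|u-u_*(x_*)|
\le C\big(\psi^{1/4}+\delta(1+\hth/\psi)\big).
\]
\end{theorem}

\begin{proof}
Let $\cK\subset\cO$ be a compact neighbourhood of $x_*([0,T])$, and put
$B:=M:=1+\max_\cK|v_*|/\kappa$ and $D:=\ell+\delta(1+\hth/\psi)$. As long
as $x\in\cK$ and $|a|\le B$, Proposition~\ref{prop:demand}\,(a) gives
\[
\int_0^t|u-u_*(x)|\le\int_0^t|v-v_*|\le CD .
\]
Gronwall's inequality gives $\|x-x_*\|\le CD$, and the filter equation
gives $|a|\le\hth+|\xi|\le B-1+CD$. For small $\varepsilon$ both
constraints thus hold strictly, and Proposition~\ref{prop:struct}
continues the solution to $T$. The estimate for $u$ follows since $u_*$
is Lipschitz on $\cK$.
\end{proof}

The limit law requires the model and the full state, while
\eqref{eq:ctrl} uses $y$ alone. It does not depend on $\nu$, and it
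identifies $-\kappa_1$ and $-\kappa$ as the poles of the true error
during unsaturated phases.

%=====================================================================
\section{Resonance and main result}
%=====================================================================

We now study an operating point, using the following assumptions.
\begin{enumerate}
\item[(A1)] $\eta^0=0$, $f(0)=0$ and $q(0)=0$.
\item[(A2)] The origin of $\dot\eta=q(0,0,\eta)$ is locally exponentially
  stable.
\item[(A3)] $u_m\ne0$ and $\nu\ne g(0)$.
\end{enumerate}
Put
\begin{equation}\label{eq:b}
b:=(\psi/\hth)^{1/2}+\hth,\qquad\text{so that}\qquad
\hth\le b,\quad\psi\le b^2\hth\le b^3 .
\end{equation}
The disturbances below are generated by feedback. By uniqueness, the
resulting function of time produces the same solution when it is applied
as an external signal.

\subsection{Exciting the fast subsystem}

\begin{lemma}[Excitation]\label{lem:excite}
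For every compact $\cK\subset\cO$ and $\mu>0$ there are $C,\varepsilon>0$
with the following property. Let $b\le\varepsilon$, and suppose that
$x\in\cK$, $|a|\ge b/2$ and $V\le1$ at time $t_0$. Then there is a locally
Lipschitz dynamic feedback for $d$ such that, as long as $x\in\cK$ and
$|a|\ge b/2$,
\[
|d|\le Cb,\qquad V\le C,\qquad|a+\Xi|\le Cb^2,\qquad
\Big|\int_s^t(u-u_m)\Big|\le\mu(t-s)+b^{3/2}
\]
for $t_0\le s\le t$, and the state of the feedback is bounded.
\end{lemma}

\begin{proof}
Put $\Omega:=\sqrt K/\hth$ and $P:=\Omega\sigma=z/\sqrt\lambda$, and let
a prime denote $\Omega^{-1}\mathrm d/\mathrm dt$. By \eqref{eq:K} and
\eqref{eq:b},
\[
\lambda^{-1/2}\le2b,\qquad \Omega^{-1}=\hth^2\lambda^{-1/2}\le2b^3 .
\]
While $(X,P)$ stays in a fixed bounded set, \eqref{eq:K} gives
$|\Omega'|/\Omega\le(|z|/|a|+\kappa)/\Omega\le C(\hth^2/b+b^3)\le Cb$.
Hence \eqref{eq:w} and \eqref{eq:sigma} become
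\begin{equation}\label{eq:osc}
X'=P+O(b),\qquad P'=-N(X)-d+O(b).
\end{equation}

\emph{Step 1 (the feedback).} For a level $h\ge1$, to be chosen below,
define a reference oscillator by
\[
\hat X'=\hat P+b\chi\hat X,\qquad
\hat P'=-N(\hat X)+b\chi\hat P,\qquad
\chi:=2-\frac H{h^2},\qquad H:=\frac{\hat P^2}2+U(\hat X).
\]
Its initial values are $\hat X=X$ and $\hat P=P\pm b$, with the sign
chosen so that $|\hat P|\ge b$. Thus $b^2/2\le H(t_0)\le C$. With
$\tilde X:=X-\hat X$ and $\tilde P:=P-\hat P$, set
\[
d:=N(\hat X)-N(X)+\tilde X+\tilde P .
\]
As long as $|\tilde X|+|\tilde P|\le1$ we have $|d|\le g_++1$, so
\eqref{eq:N} applies and gives
\begin{equation}\label{eq:H}
H'=b\chi\big(\hat P^2+\hat XN(\hat X)\big)+O(b^3\sqrt H),\qquad
\hat P^2+\hat XN(\hat X)\ge H .
\end{equation}
For small $b$, $H$ decreases whenever $H\ge3h^2$. So $(\hat X,\hat P)$
and $(X,P)$ are bounded, and \eqref{eq:osc} yields
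\[
\tilde X'=\tilde P+O(b),\qquad\tilde P'=-\tilde X-\tilde P+O(b).
\]
This linear system is exponentially stable, so
$|\tilde X|+|\tilde P|\le Cb<1$ throughout. It follows that $|d|\le Cb$
and $V\le C$. Also $|\theta|+|\sigma|\le Cb^2$, so that $|a+\Xi|\le Cb^2$
by \eqref{eq:Xi}.

\emph{Step 2 (growth).} By \eqref{eq:H}, $H'\ge bH/2$ whenever
$b^2/4\le H\le h^2$. Since $\Omega^{-1}\le2b^3$, we have $H\ge h^2$ for
all $t\ge t_0+Cb^2\log(1/b)$.

\emph{Step 3 (averaging).} Consider such $t$, and let $C_0$ denote
constants independent of $h$. Write $\sqrt\nu\hat X=\rho\sin\alpha$ and
$\hat P=\rho\cos\alpha$, where $\rho\ge h/C_0$. Since
$|N(\hat X)-\nu\hat X|\le C_0$,
\[
\alpha'=\sqrt\nu\,\frac{\hat P^2+\hat XN(\hat X)}{\rho^2},\qquad
\Big|\frac{\alpha'}{\sqrt\nu}-1\Big|\le\frac{C_0}h .
\]
Let $h$ be so large that $\alpha'>0$. Let $\phi$ be a $2\pi$-periodic
step function with $|\phi|\le1$ and mean $\bar\phi$. Then
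$\phi-\bar\phi$ has a bounded primitive. Integrating
$(\phi(\alpha)-\bar\phi)\dot\alpha/(\sqrt\nu\,\Omega)$ by parts, and using
$|\frac{\mathrm d}{\mathrm dt}\Omega^{-1}|=|\Omega'|/\Omega\le Cb$, we
obtain
\begin{equation}\label{eq:avg}
\Big|\int_s^t\big(\phi(\alpha)-\bar\phi\big)\Big|
\le\Big(\frac{C_0}h+Cb\Big)(t-s)+Cb^3 .
\end{equation}
For small $b$ we have $|v-\hat X|\le C_0$. Therefore
$u=u_m+\frac12(\overline u-\underline u)\sgn\sin\alpha$ unless
$|\sin\alpha|\le C_0/h$. Apply \eqref{eq:avg} to $\sgn\sin$, and to the
indicator function of this exceptional set, whose mean is at most
$C_0/h$. Together with Step~2 this gives, for all $t_0\le s\le t$,
\[
\Big|\int_s^t(u-u_m)\Big|
\le\Big(\frac{C_0}h+Cb\Big)(t-s)+Cb^2\log\frac1b .
\]
Choose first $h$ large and then $\varepsilon$ small.
\end{proof}

\subsection{Loss of feedback}

Let $x_m=(y_m,\dot y_m,\eta_m)$ be the solution of \eqref{eq:plant} with
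$u\equiv u_m$ and $d=0$. The corresponding solution of the differential
equation in \eqref{eq:Xi} with initial value zero is
\begin{equation}\label{eq:Xim}
\Xi_m(t)=\frac{u_m}{\kappa}\big(1-\mathrm e^{-\kappa t}\big)
-\frac{\dot y_m(t)+\kappa_1y_m(t)}{\nu}.
\end{equation}
Near a zero of $\Xi_m$, the variable $a$ is small and
Lemma~\ref{lem:excite} does not apply. The sign condition below ensures
that the undisturbed controller carries $a$ through zero in the required
direction.

\begin{theorem}\label{thm:loss}
Let {\rm(A1)} and {\rm(A3)} hold. Let $x_m$ exist on $[0,T]$, and suppose
that
\begin{equation}\label{eq:cross}
F(x_m(t))\,\dot\Xi_m(t)<0\qquad\text{at every zero $t\in(0,T]$ of $\Xi_m$.}
\end{equation}
For every $\varrho>0$ there are $C,\varepsilon>0$ with the following
property. Let $b\le\varepsilon$ and, if $\Xi_m$ has a zero in $(0,T]$,
let also $\hth^2\le\varepsilon\psi$. Then there is a disturbance with
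$\|d\|_\infty\le Cb$ for which the solution of \eqref{eq:plant},
\eqref{eq:ctrl} exists on $[0,T+1]$ and satisfies
\[
\|x(1+t)-x_m(t)\|\le\varrho\qquad\text{for all }t\in[0,T].
\]
For sufficiently small $T>0$, the function $\Xi_m$ has no zero in
$(0,T]$.
\end{theorem}

\begin{proof}
The last claim holds because $\Xi_m(0)=0$ and
$\dot\Xi_m(0)=u_m(1-g(0)/\nu)\ne0$. By \eqref{eq:cross}, $\Xi_m$ has
finitely many zeros $0=t_0<\dots<t_k\le T$, all simple. Put
$\varsigma_j:=\sgn\dot\Xi_m(t_j)$.

\emph{Step 1 (bias).} On $[0,1]$ we prescribe
$a(t)=-2\varsigma_0bt^2$. This determines a twice continuously
differentiable $e$ with $e(0)=\dot e(0)=0$, and we define $d$ by
\eqref{eq:e}. From $\dot e=\dot a/K$ and \eqref{eq:K},
\[
|e|\le2b,\qquad|\dot e|\le4b,\qquad
|\ddot e|\le|\ddot a|+2\dot a^2/|a|=20b .
\]
Moreover $|z|\le Cb$, so $|v|\le Cb$ by \eqref{eq:w}. The input does not
saturate, and $y=e$. By (A1) and Gronwall's inequality, $\|x\|\le Cb$.
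Hence $|d|\le Cb$, and the solution exists on $[0,1]$. At $t=1$ we have
$V\le Cb^2\le1$ and $|\theta|+|\sigma|\le Cb^3$, so
$\frac32b\le\varsigma_0\Xi\le\frac52b$. We shift time so that this
instant becomes $0$.

\emph{Step 2 (the tube).} Let $\zeta:=(x,\Xi)$ and
$\zeta_m:=(x_m,\Xi_m)$. Since $\sgn v_*=-\sgn F$, condition
\eqref{eq:cross} says that $\varsigma_jv_*(x_m(t_j))>0$ for $j\ge1$. By
continuity, after reducing $\varrho$, there are $c_*>0$ and relatively
open intervals $J_j\ni t_j$ in $[0,T]$, with disjoint closures, such that
$\|\zeta-\zeta_m(t)\|\le\varrho$ implies
\begin{equation}\label{eq:tube}
\begin{aligned}
\varsigma_j\big(-\kappa\Xi+u_m-(F+gu_m)/\nu\big)&\ge c_*
 &&\text{if }t\in J_j,\ j\ge0,\\
\varsigma_j(-\kappa\Xi+v_*)&\ge c_* &&\text{if }t\in J_j,\ j\ge1,\\
\Xi\,\sgn\Xi_m(t)&\ge c_* &&\text{if }t\notin J_0\cup\dots\cup J_k .
\end{aligned}
\end{equation}
We may assume that the closed $\varrho$-neighbourhood $\cK$ of
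$x_m([0,T])$ lies in $\cO$. In Steps 3--5 we argue as long as
$\|\zeta-\zeta_m\|\le\varrho$.

We alternate between two phases, beginning with the first. An
\emph{excitation} uses the feedback of Lemma~\ref{lem:excite} and lasts
until $|\Xi|=b$. A \emph{pause} uses $d=0$ and lasts until $|\Xi|=2b$. The
number $\mu$ is chosen small first, and $\varepsilon$ afterwards. In
particular $|d|\le1$ and $2b<c_*$.

\emph{Step 3 (excitations).} Suppose that an excitation begins with
$V\le1$ and $|a|\ge b$, as the first one does. Since $|a+\Xi|\le Cb^2$,
the condition $|a|>b/2$ persists during the phase. We integrate
\eqref{eq:Xi}, treating the term $(1-g/\nu)(u-u_m)$ by parts. For small
$\mu$ and $b$, \eqref{eq:tube} gives
\begin{equation}\label{eq:mono}
\varsigma_j\big(\Xi(t)-\Xi(s)\big)\ge\tfrac12c_*(t-s)-Cb^{3/2}
\end{equation}
for all $s<t$ in $J_j$ which belong to this phase. Thus
$\varsigma_0\Xi>b$ on $J_0$. A pause can therefore occur only within some
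$J_j$ with $j\ge1$, and in that case \eqref{eq:range} holds by
hypothesis.

\emph{Step 4 (pauses).} By \eqref{eq:range},
$b\ge(\psi/\varepsilon)^{1/4}\ge2\ell$. So a pause begins with
$|a|\ge\ell$ and $V\le C$, and Proposition~\ref{prop:demand}\,(b) applies
with $\delta=0$ and $B=1$. It gives
\[
|\xi-\Xi|+|a+\Xi|\le C\sqrt\psi\le Cb^{3/2},\qquad
\int_s^t|v-v_*|\le C\ell(t-s)+Cb^{3/2}.
\]
In particular, $|a|<1$ persists. Integrating $\dot\xi=-\kappa\xi+v$ and
using the second line of \eqref{eq:tube}, we see that \eqref{eq:mono}
also holds during a pause.

Since $|\dot\Xi|\le C$, a completed pause lasts at least
$b/C>\sqrt\psi$. It ends with $|a|\ge b>C\sqrt\psi$. Its end is thus not
in $\cI$, so $V\le C\psi\le1$ there, and Step~3 applies to the next
excitation.

\emph{Step 5 (conclusion).} In $J_j$, $j\ge1$, the first pause begins at
$\varsigma_j\Xi=-b$. By \eqref{eq:mono} it lasts $O(b)$ and cannot end at
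$\varsigma_j\Xi=-2b$. After it, $\varsigma_j\Xi>b$ on the rest of $J_j$,
again by \eqref{eq:mono}. So there are at most $k$ pauses, and
\[
\Big|\int_0^t(u-u_m)\Big|\le\mu T+Cb .
\]
By \eqref{eq:plant} and \eqref{eq:Xi},
$\dot\zeta=A_0(\zeta)+A_1(\zeta)u+O(b)$, with $A_0,A_1$ Lipschitz on the
tube. Moreover $\zeta(0)=O(b)$. We integrate $A_1(\zeta)(u-u_m)$ by parts
and apply Gronwall's inequality. This gives
$\|\zeta-\zeta_m\|\le C_0\mu+Cb$, with $C_0$ independent of $\mu$. For
small $\mu$ and $b$ this is less than $\varrho$, so the tube is never
left. As $a$ is bounded, Proposition~\ref{prop:struct} continues the
solution to $T$. We extend $d$ by zero.
\end{proof}

\subsection{Main result}

For a tolerance $\bar y>0$, define the \emph{disturbance margin}
\[
\delta_*(\psi,\hth):=\sup\left\{\delta\ge0\ \middle|\
\begin{array}{l}
\text{for every $d$ with $\|d\|_\infty\le\delta$, the solution of
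\eqref{eq:plant}, \eqref{eq:ctrl}}\\
\text{is global and satisfies $\|y\|_\infty\le\bar y$}
\end{array}\right\}.
\]

\begin{theorem}\label{thm:main}
Let {\rm(A1)} hold, and let $\bar y>0$ be sufficiently small. There are
$c,C,\varepsilon>0$ such that the following holds.
\begin{enumerate}
\item[(i)] Assume {\rm(A2)}. If \eqref{eq:range} holds and
  $\|d\|_\infty\le\varepsilon\min\{1,(\psi/\hth)^{1/2}\}$, then the
  solution is global and
  \[
  \|x\|_\infty+\|I_1\|_\infty+\|I_3\|_\infty
  \le C\big(\|d\|_\infty+\psi^{1/4}\big).
  \]
\item[(ii)] Assume {\rm(A3)}. Then
  $\delta_*(\psi,\hth)\le C\min\{1,(\psi/\hth)^{1/2}+\hth\}$ for all
  $\psi,\hth>0$.
\item[(iii)] Assume {\rm(A2)} and {\rm(A3)}. In the range
  \eqref{eq:range},
  \[
  c\min\big\{1,(\psi/\hth)^{1/2}\big\}\le\delta_*(\psi,\hth)
  \le C\min\big\{1,(\psi/\hth)^{1/2}\big\}.
  \]
  For an arbitrary sequence $(\psi_j,\hth_j)\to(0,0)$, we have
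  $\liminf_j\delta_*(\psi_j,\hth_j)>0$ if and only if $\hth_j/\psi_j$ is
  bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1 (the input deficit).} For (i), let $\delta:=\|d\|_\infty$
and $\delta':=\delta+\ell$. By \eqref{eq:range},
\[
\delta'\le2\varepsilon^{1/4}\min\{1,(\psi/\hth)^{1/2}\}.
\]
Let $\cK\subset\cO$ be a small closed ball about $0$, on which
$|v_*|\le\frac12\min\{|\underline u|,\overline u\}$. We argue as long as
$x\in\cK$ and $|a|\le B:=L\delta'$, with $L$ to be chosen. For fixed $L$
and small $\varepsilon$ we have $B\le1$, and
$\Delta=\delta+L\delta\delta'\hth/\psi+\sqrt\psi$ is as small as we wish.

Proposition~\ref{prop:demand}\,(a) thus applies with $M=1$, and its
constants do not depend on $L$. By its assertion (i), the input does not
saturate off $\cI$. By its assertion (ii) and $|v-u|\le|v|$,
\begin{equation}\label{eq:deficit}
\int_J|v-u|\le C\delta'\qquad\text{whenever }|J|\le1 .
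\end{equation}

\emph{Step 2 (the plant state).} By \eqref{eq:deficit} and variation of
constants, $|I_1|+|I_3|\le C\delta'$. Since $y=e-I_1$ and
$|e|+|\dot e|\le C\sqrt\psi$, also $|y|+|\dot y|\le C\delta'$.

If $\cK$ is small, (A2) provides a time $T_0$ over which the solutions of
$\dot\eta=q(0,0,\eta)$ starting in $\cK$ lose at least half their norm.
Comparison by Gronwall's inequality gives
\[
\|\eta(t+T_0)\|\le\tfrac12\|\eta(t)\|+C\delta',\qquad
\|\eta(t)\|\le C\delta'\quad\text{for }t\le T_0 .
\]
Hence $\|x\|\le C\delta'$ and $|F(x)|\le C\delta'$.

\emph{Step 3 (the filter state).} From \eqref{eq:sigma},
$gv=G(v)+(g-\nu)(v-u)$ and $|\sigma|\le C\sqrt\psi$ we obtain
\[
\frac{\mathrm d}{\mathrm dt}\Big(\xi+\frac\sigma g\Big)
=-\kappa\Big(\xi+\frac\sigma g\Big)+O\big(\delta'+|v-u|\big).
\]
With \eqref{eq:deficit}, this gives $|a|\le|\xi|+\hth\le C_2\delta'$,
where $C_2$ does not depend on $L$. Choose $L:=C_2+1$, and then
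$\varepsilon$ small. Both constraints of Step~1 then hold strictly, and
Proposition~\ref{prop:struct} shows that the solution is global. This
proves (i).

\emph{Step 4 (assertion (ii)).} Choose $T>0$ so small that $\Xi_m$ has no
zero in $(0,T]$ and $y_m(T)\ne0$. This is possible since
$\ddot y_m(0)=g(0)u_m\ne0$. Let $\bar y<\varrho:=|y_m(T)|/2$.
Theorem~\ref{thm:loss} gives $\delta_*\le Cb$ for all sufficiently small
$b$.

For arbitrary widths, the bounded feedback $d=g(x)(u_m-u)$ forces
$x=x_m$. Then either the solution ceases to exist by time $T$, or
$|y(T)|>\bar y$. So $\delta_*\le C$ always, and (ii) follows.

\emph{Step 5 (assertion (iii)).} The lower bound follows from (i) after
reducing $\varepsilon$ in dependence on $\bar y$. The upper bound follows
from (ii), since \eqref{eq:range} implies $\hth\le(\psi/\hth)^{1/2}$. If
$\hth_j/\psi_j$ is bounded, then \eqref{eq:range} holds for large $j$ and
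the lower bound applies. Otherwise $b\to0$ along a subsequence, and (ii)
applies.
\end{proof}

\begin{remark}
The loss of margin is not caused by a lack of actuator authority. A
small $d$ can be cancelled exactly by the unsaturated input $u=-d/g(0)$.
Moreover, with the same $\psi$ and the choice $\hth=\psi$, the controller
itself tolerates disturbances of a fixed size.
\end{remark}

%=====================================================================
\section{The ITER burn model}
%=====================================================================

\subsection{Setup}

We use the model and parameters of \cite{Ber26}, with time in seconds and
with the fuel source $d_3\ge0$ as the only disturbance:
\begin{equation}\label{eq:iter}
\begin{aligned}
\dot n_\alpha&=-\frac{n_\alpha}{7\tau}+R,\qquad
\dot n_{DT}=-\frac{n_{DT}}{3\tau}-2R+\frac{n_n}\tau+d_3,\qquad
\dot n_n=-\frac{n_n}\tau+S,\\
\dot E&=-\frac E\tau+Q_\alpha R-P_{\rm rad}+P_{\rm aux},\qquad
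\dot\tau=c_\tau n_e^{0.15}(E/\tau)^{-0.64}-\tau .
\end{aligned}
\end{equation}
Here $n_\alpha,n_{DT},n_n$ are the densities of ash, fuel and neutral
fuel, $E$ is the energy density, $\tau$ is the confinement time, and
$n_e=n_{DT}+2n_\alpha$. The reaction rate is
$R=n_{DT}^2\langle\sigma v\rangle/4$. The reactivity
$\langle\sigma v\rangle$ is a function of the temperature, which is
proportional to $E/(2n_e-n_\alpha)$. It is below
$1.2\cdot10^{-22}\,\mathrm{m^3s^{-1}}$ up to $10\,\mathrm{keV}$
\cite{BosHal92}. Both $R$ and the radiation loss $P_{\rm rad}$ are
locally Lipschitz in $(n_\alpha,n_{DT},E)$.

Bars denote the equilibrium of \cite{Ber26}. It has
$\bar n_e=1.01\cdot10^{20}\,\mathrm{m^{-3}}$, temperature
$8.4\,\mathrm{keV}$, $\bar\tau=3.48$ and ash fraction
$\bar p:=\bar n_\alpha/\bar n_e=0.037$. The Greenwald limit is
$\bar n_e/0.85<1.177\,\bar n_e$. As in the benchmark of \cite{Ber26}, we
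take
\[
y=n_e/\bar n_e-1,\qquad u=S/\bar S-1\in[-1,2],\qquad
\kappa_1=\kappa=1,\qquad\nu=0.1 .
\]
Thus $u_m=\frac12$. About the heating loop we assume the following.
\begin{enumerate}
\item[(H)] $P_{\rm aux}$ is generated from $(n_e,E)$ by a time-invariant,
  locally Lipschitz, possibly dynamic feedback which holds the
  equilibrium. The solution starting there with $S\equiv\frac32\bar S$
  and $d_3=0$ continues to exist, with $|E/\bar E-1|\le0.025$, as long as
  $n_e\le1.18\,\bar n_e$.
\end{enumerate}
The band in (H) is the asymptotic energy funnel of \cite{Ber26}. We do
not verify (H) for a particular heating law.

\subsection{Crossing the Greenwald limit}

\begin{corollary}\label{cor:iter}
Assume {\rm(H)}. There are $C,\varepsilon>0$ such that, whenever
$\psi\le\varepsilon\hth$ and $\hth^2\le\varepsilon\psi$, there are a
source $d_3\ge0$ and an initial neutral density $n_n(0)$ with
\[
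\|d_3\|_{W^{1,\infty}}+|n_n(0)-\bar n_n|\le C(\psi/\hth)^{1/2}
\]
for which the following holds. With all other states starting at the
equilibrium, the solution of \eqref{eq:iter}, \eqref{eq:ctrl} exceeds the
Greenwald limit before $t=20\,\mathrm s$, and it satisfies $|e|<\psi$ and
$|\theta|<\hth$ up to that time.
\end{corollary}

For example, $\psi=\hth^{3/2}$ with $\hth\to0$ gives perturbations of
size $O(\hth^{1/4})$.

\begin{proof}
\emph{Step 1 (membership).} Let $d_3=0$ for the moment. Put
$p:=n_\alpha/\bar n_e$,
\[
\Lambda:=\tau\dot y=\frac{n_n}{\bar n_e}-\frac{1+y}3+\frac{8p}{21},\qquad
N_0:=\frac13-\frac{8\bar p}{21}=0.3192\ldots,\qquad
\Psi:=\frac{\tau R}{\bar n_e}+\frac{6p}7-\bar p .
\]
At the equilibrium $\bar S\bar\tau/\bar n_e=N_0$, and differentiation
gives
\begin{equation}\label{eq:Lambda}
\tau\dot\Lambda=N_0\Big(\frac{(1+u)\tau}{\bar\tau}-1\Big)
-\frac43\Lambda-\frac y3+\frac8{21}\Psi .
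\end{equation}
So the model has the form \eqref{eq:plant} with $g=N_0/(\bar\tau\tau)$.
The state $\eta$ collects the deviations of $n_\alpha$, $\tau$, $E$ and
the state of the heating law from their equilibrium values. Assumptions
(A1) and (A3) hold. The equation for $\tau$ reads
\begin{equation}\label{eq:tau}
\dot\tau/\tau=(\tau_\infty/\tau)^{0.36}-1,\qquad
\tau_\infty:=\bar\tau(1+y)^{5/12}(E/\bar E)^{-16/9}.
\end{equation}

\emph{Step 2 (the midpoint trajectory).} Let $u\equiv\frac12$. As long as
$0\le y\le0.18$, (H) and \eqref{eq:tau} give $\tau\in[3.32,3.91]$, and in
particular $g<0.03<\nu$. Since $\Psi\ge-\bar p$, \eqref{eq:Lambda} gives
$\tau\dot\Lambda\ge0.06-\frac43\Lambda$. Hence
$\Lambda\ge0.045(1-\mathrm e^{-t/3})$. So $y$ is strictly increasing,
$y\ge0.0115(t-3)$, and $y(T)=0.18$ for some $T<19$.

\emph{Step 3 (the initial phase).} As long as $t\le5$ and $y\le0.05$,
\eqref{eq:tau} gives $\tau\in[3.32,3.73]$ and $|\dot\tau|/\tau\le0.043$.
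While $p\le0.1$, the temperature is below $9\,\mathrm{keV}$, so that
$R/\bar n_e\le0.0034$. The ash equation then gives $p\in[0.029,0.054]$
throughout this phase, and hence $|\Psi|\le0.023$. By \eqref{eq:Lambda},
\[
\ddot y=\frac{N_0}{\tau^2}\Big(\frac{3\tau}{2\bar\tau}-1\Big)
-\frac{y}{3\tau^2}+\frac{8\Psi}{21\tau^2}
-\Big(\frac4{3\tau}+\frac{\dot\tau}\tau\Big)\dot y .
\]
The first term lies in $[0.0124,0.0140]$, the second in $[-0.0016,0]$,
and the third in $[-0.0008,0.0008]$. The last bracket lies in
$[0,0.45]$. Therefore
\begin{equation}\label{eq:ydd}
0.01-0.45\,\dot y\le\ddot y\le0.015,\qquad
\dot y\ge(1-\mathrm e^{-0.45t})/45 .
\end{equation}
In particular, $y$ reaches $0.05$ at some time $t_*<5$.

\emph{Step 4 (the sign condition).} By \eqref{eq:Xim},
$\Xi_m=\frac12(1-\mathrm e^{-t})-10(y+\dot y)$. For $0<t\le1.4$,
\eqref{eq:ydd} gives
\[
\Xi_m\ge\tfrac12(1-\mathrm e^{-t})-0.15\,(t+t^2/2)>0 ,
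\]
because the middle expression is concave, vanishes at $0$ and is positive
at $1.4$. For $t_*\le t\le T$ we have $\Xi_m<0$. For $1.4\le t\le t_*$,
\eqref{eq:ydd} gives $\dot y\ge0.01$, and so
\[
\dot\Xi_m=\tfrac12\mathrm e^{-t}-10(\dot y+\ddot y)\le0.124-0.155<0 .
\]
At a zero in $(0,T]$ we thus have
$0>\nu\dot\Xi_m=\frac12(\nu-g)-F$, and hence $F>0$. This is
\eqref{eq:cross}. Theorem~\ref{thm:loss} with $\varrho=0.002$ now provides
$d$ with $\|d\|_\infty\le C(\psi/\hth)^{1/2}$ and $y(T+1)\ge0.178$.

\emph{Step 5 (realisation by a source).} In \eqref{eq:iter} with
$d_3=0$, the signal $d$ corresponds to the additional fuelling
$\bar n_e\tau d$. Along the solution just obtained, let $\tilde n$ solve
\[
\dot{\tilde n}=-\tilde n/\tau+\bar n_e\tau d,\qquad
\tilde n(0)=C_3\|d\|_\infty .
\]
On the compact tube of Theorem~\ref{thm:loss}, the quantities $\tau$,
$1/\tau$ and $\dot\tau$ are bounded independently of the widths. So a
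sufficiently large fixed $C_3$ gives $\tilde n\ge0$ on $[0,T+1]$.
Replace $n_n$ by $n_n-\tilde n$ and put $d_3:=\tilde n/\tau$, extended as
a constant after $T+1$. This yields a solution of \eqref{eq:iter} without
additional fuelling, in which all other states are unchanged. Moreover
$\|d_3\|_{W^{1,\infty}}\le C\|d\|_\infty$.
\end{proof}

\begin{remark}
The corollary is asymptotic, and we have not computed its constants. It
makes no claim about the widths simulated in \cite{Ber26}, for which
$\hth/\psi$ lies between about $0.8$ and $3.3$. The disturbance is
matched to the loop and oscillates rapidly, and the model
\eqref{eq:iter} places no bandwidth limit on the fuelling actuator.
\end{remark}

%=====================================================================
\section{Conclusions}
%=====================================================================

When an input filter is combined with a reference correction, the two
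funnel widths cannot be tuned independently. For
$\hth^2\ll\psi\to0$ the undisturbed controller reproduces saturated
feedback linearisation on finite horizons. Under (A1)--(A3), however, its
disturbance margin in this range is of order
$\min\{1,(\psi/\hth)^{1/2}\}$. As both widths shrink, the model-free rule
$\hth=O(\psi)$ is necessary and sufficient for keeping a margin.

We have not determined the exact order of the margin outside
\eqref{eq:range}. For fixed $\hth$ and $\psi\to0$, we know only that it
is eventually at most $C\hth$. The upper bound for symmetric input
limits, time-varying funnels and the higher-order filters of
\cite{SchBer26} also remain open.

\end{document}
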